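\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tie}{Tie}
\DeclareMathOperator{\Win}{Win}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When is priority trading the limit of a tie-breaking lottery?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether top trading cycles (TTC) with random tie-breaking can converge to the priority trading mechanism (PTM) of Yu and Zhang. Objects and priority types are fixed, agents are replicated, and convergence is per capita and uniform over preferences and quotas. Some lottery that is independent of preferences and quotas achieves this if and only if the priority structure satisfies a two-coloring condition. Reversing lottery numbers then suffices. Single and multiple tie-breaking achieve it exactly when agents tied for one object are tied for all. For every priority structure, a strategy-proof variant of TTC that breaks ties during trade converges to PTM. Finally, PTM guarantees each agent the sum of her fair shares of her best objects, capped at one. In the worst case over priority structures, the best lottery guarantees a fraction $1-1/e$ of this amount.
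\end{abstract}

\noindent\textbf{Keywords}: market design; weak priorities; tie-breaking; top trading cycles; large markets

\noindent\textbf{JEL Classification}: C78, D47, D63

\section{Introduction}

Priorities in school choice and public housing are usually coarse, whereas the top trading cycles (TTC) mechanism of \citet{AS03} needs them to be strict. The usual remedy is to break ties by lottery. \citet{YZ} propose to keep the ties. In their \textit{priority trading mechanism} (PTM), the agents tied at the top of an object's priority order supply equal amounts of it, and a linear equation system determines how much is traded. PTM is sd-efficient but not strategy-proof. TTC with a lottery is strategy-proof but not sd-efficient.

When there are no priorities, the choice between the two hardly matters in a large market. PTM is then the probabilistic serial mechanism of \citet{BM}, TTC with a single lottery is random priority, and \citet{CK} show that the two converge to each other. This paper asks whether the same is true under arbitrary weak priorities. Is PTM the large-market limit of TTC under a suitably designed lottery?

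We fix finitely many objects and priority types and replicate the agents. A lottery may be correlated in any way across agents and objects, but it may not depend on preferences or quotas. We require the average distance between the assignments of the two mechanisms to vanish, uniformly over preferences and quotas. Our main result is that such a lottery exists if and only if the priority structure satisfies a condition we call \textit{reversibility} (Proposition \ref{prop:main}). When it holds, a simple lottery works: each agent draws one number $u\in[0,1]$, and uses $u$ at some objects and $1-u$ at the others.

Disjoint neighborhood priorities are reversible. Two crossing walk zones together with a citywide school are not. The two lotteries used in practice, single and multiple tie-breaking, converge to PTM only when agents who are tied for one object are tied for every object (Corollary \ref{cor:standard}).

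The obstacle is that a lottery breaks ties in advance. We define \textit{rotating TTC}, in which each object takes turns among the tied priority types according to how often each has used it. This mechanism is strategy-proof and ex-post efficient, and it converges to PTM for every priority structure (Proposition \ref{prop:rotating}).

We then measure what is lost by breaking ties in advance. An agent's \textit{fair share} of an object is her chance of winning it if it were the only object. PTM gives her one of her $k$ best objects with probability at least the sum of her fair shares of them, capped at one. Rotating TTC does so up to an error that vanishes with market size (Proposition \ref{prop:share}). TTC with multiple tie-breaking guarantees a fraction $1-1/e$ of this amount. In the worst case over priority structures no lottery does better, even in large markets and even if it is chosen with knowledge of the quotas, and single tie-breaking guarantees no positive fraction (Proposition \ref{prop:gap}).

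Section \ref{sec:model} defines the model. Section \ref{sec:lottery} gives the characterization, Section \ref{sec:rotating} presents rotating TTC, and Section \ref{sec:share} studies fair shares. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\paragraph{Related literature}
The closest results are those of \citet{CK}, without priorities, and \citet{Zhang}, for house allocation with existing tenants. Zhang proves that the mechanism to which PTM reduces in that model is asymptotically equivalent to the ``you request my house--I get your turn'' mechanism of \citet{AS99}. In these two cases the sufficiency part of Proposition \ref{prop:main} is a version of their theorems. What we add is the answer for arbitrary weak priorities, including the converse over all lotteries.

Without priorities, \citet{LP} show that, under regularity conditions, symmetric mechanisms that are asymptotically efficient and strategy-proof share one limit. \citet{PS} show that single and multiple lotteries are equivalent in TTC without priorities, and \citet{Carroll} generalizes this equivalence. Proposition \ref{prop:gap} shows how far apart the two lotteries can be under general weak priorities. \citet{LL} describe TTC in a continuum economy with given strict priorities, and \citet{CT} study it with uniformly random strict priorities and many objects. \citet{Hashimoto} approximates incentive compatible continuum mechanisms by a generalized random priority mechanism. Rotating TTC approximates only PTM, but each of its outcomes is exactly efficient and is a TTC outcome for some way of breaking the ties.

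Correlation between tie-breakers has mostly been studied for stable matching. \citet{DKPS} point out the effect of reusing a lottery number across reserved and open seats, and \citet{CLP} model tie-breakers by copulas, including negatively correlated ones.

Several of our tools have precedents. The obstruction behind reversibility is related to the fact that the lower Fr\'echet bound is a copula only in dimension two \citep{Nelsen}. The rotation rule is Adams's apportionment method \citep{BY}. Lemma \ref{lem:order} is a counterpart for PTM of the fact that the order of clearing cycles does not matter in TTC \citep[see][]{Carroll,LL}. The constant $1-1/e$ arises as in the correlation gap of \citet{ADSY}.

\section{The priority-based allocation model}\label{sec:model}

A \textbf{priority structure} consists of a finite set of objects $O$, a finite set of priority \textbf{types} $T$, a positive integer $m_\tau$ for each $\tau\in T$, and a weak order $\succsim_o$ on $T$ for each $o\in O$. No two distinct types are tied for every object; this is without loss of generality, since such types can be merged. For $C\subseteq T$, let $m(C)=\sum_{\tau\in C}m_\tau$, and let $M=m(T)$.

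A \textbf{market of size $n$} has a set $I_\tau$ of $N_\tau=nm_\tau$ agents of each type $\tau$. Agents have the priorities of their types, and $I=\bigcup_\tau I_\tau$. The market also specifies a positive integer quota $q_o$ for each object and a strict preference $P_i$ over $O$ for each agent. Agents of the same type may have different preferences. Each agent demands one object and prefers every object to none.

\paragraph{Allocation}
An \textbf{allocation} is a nonnegative matrix $p=(p_{i,o})$ with $\sum_o p_{i,o}\le 1$ for all $i$ and $\sum_i p_{i,o}\le q_o$ for all $o$. We identify a random matching with its matrix of probabilities. The distance between two allocations is
\[
\|p-p'\|=\frac1{|I|}\sum_{i\in I}\sum_{o\in O}|p_{i,o}-p'_{i,o}|.
\]

\paragraph{Mechanism}
A \textbf{mechanism} selects an allocation in each market of each size.

\textbf{PTM} \citep{YZ} proceeds in steps. At step $d$, let $o_i(d)$ be the best remaining object of a remaining agent $i$, and let $I_o(d)$ be the set of remaining agents with the highest priority for a remaining object $o$. Take the coordinatewise largest nonnegative solution of
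\[
x_o=\sum_{i:\,o_i(d)=o}x_i,\qquad x_i=\sum_{o:\,i\in I_o(d)}\frac{x_o}{|I_o(d)|}
\]
that respects the residual quotas and demands. Agent $i$ receives $x_i$ of $o_i(d)$, and each agent in $I_o(d)$ is said to \textbf{supply} $x_o/|I_o(d)|$ of $o$. Satisfied agents and exhausted objects are removed, until no agent or no object remains. Yu and Zhang show that the largest solution exists and that there are finitely many steps. Agents of the same type have the same $x_i$ at every step, so they leave together.

Given strict priorities, \textbf{TTC} proceeds in rounds. Each remaining agent points to her best remaining object, and each remaining object points to its first remaining agent. Each agent in a cycle receives the object she points to, \textbf{supplies} one unit of the object that points to her in the cycle, and leaves. An object leaves when its quota is used up.

A \textbf{tie-breaking lottery} specifies, for each $n$, a probability distribution over profiles of strict orders on $I$, one for each object, that refine the weak priorities. It may depend on the priority structure but not on preferences or quotas. Running TTC on the drawn orders defines a mechanism. Under \textbf{single tie-breaking} (STB), each agent draws an independent uniform number in $[0,1]$, and lower numbers win ties. Under \textbf{multiple tie-breaking} (MTB), she draws an independent number for each object.

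\begin{definition}
Given a priority structure, a mechanism $\varphi$ \textbf{converges to PTM} if the supremum of $\|\varphi(q,P)-\mathrm{PTM}(q,P)\|$ over all markets $(q,P)$ of size $n$ tends to zero as $n\to\infty$.
\end{definition}

\paragraph{Examples}
The first example shows that neither standard lottery need converge to PTM. The second suggests why no lottery may.

\begin{example}\label{ex:one}
There are two types with $n$ agents each, where $n$ is even. Type $1$ has priority for $a$, and the types are tied for $b$ and $c$. Everyone prefers $a$ to $b$ to $c$, and $q_a=q_b=n/2$, $q_c=n$. Each agent of type $1$ receives $a$ with probability $1/2$. As $n\to\infty$, the probabilities of receiving $b$ are as follows.
\begin{center}\normalfont
\begin{tabular}{c|ccc}
 & PTM & STB & MTB\\\hline
type 1 & $1/4$ & $0$ & $1/6$\\
type 2 & $1/4$ & $1/2$ & $1/3$
\end{tabular}
\end{center}
Under STB, the agents of type $1$ with good numbers leave with $a$, and the rest lose $b$ to type $2$. If instead an agent of type $1$ with number $u$ uses $1-u$ at $a$, then $a$ goes to those who would have lost $b$ anyway. The probabilities of receiving $b$ then converge to those of PTM.
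\end{example}

\begin{example}\label{ex:two}
Schools $a$ and $b$ give priority to their walk zones, and school $c$ has no priorities. Type $\tau$ lives in both zones, type $\sigma$ only in the zone of $a$, and type $\rho$ only in the zone of $b$. Type $\tau$ is tied with $\sigma$ at $a$ and $c$ and beats it at $b$. As in Example \ref{ex:one}, the order of $I_\tau$ at $b$ should then be the reverse of its orders at $a$ and $c$. The comparison with $\rho$ says that the order at $a$ should be the reverse of the order at $c$. Three orders cannot be pairwise reversed.
\end{example}

\section{Tie-breaking lotteries that converge to PTM}\label{sec:lottery}

For distinct types $\tau$ and $\sigma$, let
\[
\Tie(\tau,\sigma)=\{o:\tau\sim_o\sigma\},\qquad \Win(\tau,\sigma)=\{o:\tau\succ_o\sigma\}.
\]
We call $\tau$ and $\sigma$ \textbf{rivals} if $\Tie(\tau,\sigma)\neq\emptyset$.

\begin{definition}
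A priority structure is \textbf{reversible} if every type $\tau$ has a sign function $\epsilon_\tau:O\to\{+,-\}$ such that, for every rival $\sigma$ of $\tau$, $\epsilon_\tau$ is constant on $\Tie(\tau,\sigma)$ and takes the opposite value at every object in $\Win(\tau,\sigma)$.
\end{definition}

The condition is one two-coloring problem for each type, so it can be checked in polynomial time. It does not involve the numbers $m_\tau$. Given the sign functions, the \textbf{reversal lottery} draws an independent uniform $u_i\in[0,1]$ for each agent. An agent $i$ of type $\tau$ has score $u_i$ at $o$ if $\epsilon_\tau(o)=+$, and score $1-u_i$ otherwise. Lower scores win ties.

\begin{proposition}\label{prop:main}
TTC converges to PTM under some tie-breaking lottery if and only if the priority structure is reversible. In that case, it converges to PTM under the reversal lottery.
\end{proposition}

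The necessity part assumes neither independence nor symmetry across agents. It covers, for instance, lotteries that toss a coin to put one whole type ahead of another. The proof first shows that matching PTM in expectation forces almost every realization to spread tied types evenly. It then obtains the signs of a type from the objects at which a typical agent is in the front half of her type.

For sufficiency, the difficulty is that TTC need not imitate the trades of PTM. When several objects point to the same agent, her preference affects which of them she supplies, so tied types need not supply equal per-capita amounts of each object. Reversibility ensures that these imbalances cancel among the objects that have the same top priority class.

\begin{corollary}\label{cor:standard}
TTC with STB converges to PTM if and only if no two types are rivals. The same holds for MTB.
\end{corollary}

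Reversibility has a simple form when some object, such as a citywide school, has no priorities. Say that \textbf{ties are at the bottom} if distinct types are tied for an object only within its lowest priority class.

\begin{corollary}\label{cor:bottom}
If ties are at the bottom, TTC converges to PTM under some tie-breaking lottery. If all types are tied for some object, the converse also holds.
\end{corollary}

Ties are at the bottom with existing tenants, and with disjoint neighborhoods that each have priority at one school. There it suffices to reverse each agent's number at her own house or neighborhood school. Corollary \ref{cor:bottom} also confirms that no lottery works in Example \ref{ex:two}.

\section{Breaking ties during trade}\label{sec:rotating}

Proposition \ref{prop:main} leaves open whether PTM is the limit of some other strategy-proof way of clearing cycles. We show that it is, once an object can keep track of who has supplied it.

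\begin{center}\textbf{Rotating TTC}\end{center}
\begin{itemize}
\item[]\textbf{Initialization}: Fix an order of the types. Put the agents of each type in a uniformly random queue, independently across types. Set $Y_{o,\tau}=0$ for all $o$ and $\tau$.

\item[]\textbf{Round $d\ge1$}: Each remaining agent points to her best remaining object. Each remaining object $o$ considers the highest-priority types among those with remaining agents, and selects the one with the smallest $Y_{o,\tau}/m_\tau$, using the fixed order if there are several. It points to the first remaining agent in the queue of that type. Clear all cycles as in TTC. Whenever an agent of type $\tau$ supplies $o$, increase $Y_{o,\tau}$ by one. Stop when no agent or no object remains.
\end{itemize}

\begin{proposition}\label{prop:rotating}
For every priority structure, rotating TTC converges to PTM. For every realization of the queues, it is strategy-proof and Pareto efficient, and its outcome in each market is the TTC outcome for some strict refinement of the priorities.
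\end{proposition}

The refinement in the last statement depends on the preferences and quotas, so there is no conflict with Proposition \ref{prop:main}.

\section{Fair-share guarantees}\label{sec:share}

We now compare the mechanisms by what they promise an agent whatever the others report. In a given market, let $h_{i,o}$ be the number of agents with strictly higher priority than $i$ for $o$, and let $\ell_{i,o}$ be the number tied with her, herself included. Her \textbf{fair share} of $o$ is
\[
f_{i,o}=\min\Big\{1,\frac{(q_o-h_{i,o})^+}{\ell_{i,o}}\Big\}.
\]
For $S\subseteq O$, let $f_i(S)=\min\{1,\sum_{o\in S}f_{i,o}\}$ and $p_i(S)=\sum_{o\in S}p_{i,o}$. An \textbf{upper contour set} of $i$ consists of her $k$ best objects for some $k\ge1$. The requirement that $p_i(S)\ge f_i(S)$ for all upper contour sets is the equal-division lower bound when there are no priorities. With existing tenants, it implies individual rationality.

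\begin{proposition}\label{prop:share}
In every market of size $n$, for every agent $i$ and every upper contour set $S$ of $i$, PTM satisfies $p_i(S)\ge f_i(S)$, and rotating TTC satisfies $p_i(S)\ge f_i(S)-|O|/n$.
\end{proposition}

A lottery may make an agent lucky at several of her best objects at once, although she can use only one. It cannot always avoid this, because it does not know which objects are her best.

\begin{proposition}\label{prop:gap}
(1) In every market, TTC with MTB satisfies $p_i(S)\ge(1-1/e)f_i(S)$ for every agent $i$ and every upper contour set $S$ of $i$.

(2) For every $\delta>0$, there are a priority structure and an integer $k$ with the following property. Take any $n$, set all quotas to $kn$, and take any tie-breaking lottery. Then there are a preference common to all agents, an upper contour set $S$, and a type $\tau$ such that $f_i(S)=1$ for all $i\in I_\tau$, while under TTC
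\[
\frac1{N_\tau}\sum_{i\in I_\tau}p_i(S)\le 1-\frac1e+\delta.
\]
For STB and all sufficiently large $n$, the right-hand side can be replaced by $\delta$.
\end{proposition}

In part (2), the quotas are fixed before the lottery is chosen. Hence, for some priority structures, allowing the lottery to depend on the quotas does not restore convergence to PTM.

\section{Concluding remarks}\label{sec:conclusion}

Without priorities, trading probability shares removes an inefficiency that disappears as the market grows. Under general weak priorities, it also changes the distribution of assignments in a way that persists in the limit. Unless the priority structure is reversible, no tie-breaking lottery reproduces PTM in all large markets. A designer who prefers the allocation of PTM can nevertheless approach it with exact strategy-proofness by using rotating TTC.

Two questions remain. First, Proposition \ref{prop:main} concerns lotteries that work for all quotas. We have not characterized the priority structures that admit a suitable lottery at given quotas. Second, our convergence results hold the objects and types fixed and give no rate. They do not cover markets in which most agents have a priority type of their own.

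\appendix

\section{Large-market limits of trading procedures}\label{app:limits}

This appendix gives a criterion for convergence to PTM (Lemma \ref{lem:criterion}). The priority structure is fixed throughout.

\paragraph{The limit economy}
Let $V=T\cup O$ be the set of \textbf{nodes}. Fix a capacity $c_v\ge0$ for each node and a probability distribution $\pi_\tau$ over preferences for each type. A set $A\subseteq V$ is \textbf{live} if it contains a type and an object. For a live $A$ and any $o\in O$, let $C_o(A)$ be the set of types in $A$ with the highest priority for $o$. For $\tau,o\in A$, define
\[
\Lambda_A(\tau,o)=\frac{m_\tau\mathbf 1\{\tau\in C_o(A)\}}{m(C_o(A))},\qquad
\Lambda_A(o,\tau)=\pi_\tau\{P:\ o\text{ is the $P$-best object in }A\},
\]
and set all other entries to zero. The columns indexed by $A$ sum to one. Node $u$ \textbf{points} to $v$ at $A$ if $\Lambda_A(v,u)>0$.

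A \textbf{trade} at a live $A$ is a vector $x\in\mathbb R^V_+$ with $x=\Lambda_Ax$; it vanishes outside $A$. If $A$ is not live, the only trade is zero. A \textbf{run} is a finite sequence $x^1,\dots,x^K$ with $\sum_kx^k\le c$ such that each $x^k$ is a trade at
\[
A^k=\Big\{v:\sum_{l<k}x^l_v<c_v\Big\},
\]
and $A^{K+1}$ is not live. Its \textbf{outcome} assigns to each triple $(\tau,P,o)$ the number
\[
\pi_\tau(P)\sum_kx^k_\tau\,\mathbf 1\{o\text{ is the $P$-best object in }A^k\}.
\]

\begin{lemma}\label{lem:order}
All runs for $(c,\pi)$ have the same outcome.
\end{lemma}

\begin{proof}
We use induction on the number of nodes with positive capacity. If $A^1$ is not live, the outcome is zero. Otherwise, fix an absorbing set $B$ of the pointing graph at $A^1$, that is, a nonempty strongly connected subset of $A^1$ with no outgoing edge. It contains a type and an object. The restriction of $\Lambda_{A^1}$ to $B$ is irreducible and stochastic. By the Perron--Frobenius theorem, its fixed vectors are the multiples of one vector $\xi$ that is positive on $B$. Extend $\xi$ by zero outside $B$, and let $\beta=\min_{v\in B}c_v/\xi_v$.

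Take any run. Since $A^{K+1}$ is not live, there is a first step $r$ after which some node of $B$ is exhausted. For $k\le r$ we have $B\subseteq A^k\subseteq A^1$, so the columns of $\Lambda_{A^k}$ indexed by $B$ equal those of $\Lambda_{A^1}$. Summing the equations $x^k=\Lambda_{A^k}x^k$ over $B$ gives
\[
\sum_{u\notin B}x^k_u\sum_{v\in B}\Lambda_{A^k}(v,u)=0.
\]
Thus no node $u\notin B$ with $x^k_u>0$ points into $B$. It follows that the part $x^k_B$ of $x^k$ supported on $B$ is a multiple of $\xi$, and that $x^k-x^k_B$ is a trade at $A^k$. By the choice of $r$, $\sum_{k\le r}x^k_B=\beta\xi$.

We claim that
\[
x^1-x^1_B,\ \dots,\ x^r-x^r_B,\ x^{r+1},\ \dots,\ x^K
\]
is a run for the capacities $c-\beta\xi$. At a step $k\le r$, its set of remaining nodes is $A^k$ with some nodes of $B$ deleted. The nodes that trade at this step do not point into $B$. So the deletion changes neither their columns nor, for trading types, the best object of any preference with positive probability. After step $r$, the sets of remaining nodes are those of the original run. This proves the claim.

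The outcome of the original run is therefore the contribution of the trade $\beta\xi$ at $A^1$ plus the outcome of a run for $c-\beta\xi$. The first term does not depend on the run. Neither does the second, by induction, because $c-\beta\xi$ has fewer positive entries than $c$.
\end{proof}

\paragraph{Records}
Consider PTM, or one realization of TTC or rotating TTC, in a market of size $n$. Let $\pi^n_\tau$ be the empirical distribution of preferences in $I_\tau$. Measure time $t$ by the total amount assigned so far, divided by $n$. At the end of a step or round, let $n\,y_{o,\tau}(t)$ be the amount of $o$ supplied so far by type $\tau$, and let $n\,z_{\tau,P,o}(t)$ be the amount of $o$ received so far by agents of type $\tau$ with preference $P$. Interpolate linearly in between, and keep the functions constant after the procedure stops. We call $(y,z)$ the \textbf{record}. Its coordinates are nondecreasing and $1$-Lipschitz on $[0,M]$. Because trade is balanced, we can define
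\[
X_o=\sum_\tau y_{o,\tau}=\sum_{\tau,P}z_{\tau,P,o},\qquad
X_\tau=\sum_o y_{o,\tau}=\sum_{P,o}z_{\tau,P,o}.
\]
Every record satisfies the following two conditions at all $t$.
\begin{itemize}
\item[(R1)] If $P$ ranks $o$ above $o'$ and $X_o(t)<q_o/n$, then $z_{\tau,P,o'}(t)=0$ for all $\tau$.
\item[(R2)] If $\tau\succ_o\sigma$ and $X_\tau(t)<m_\tau$, then $y_{o,\sigma}(t)=0$.
\end{itemize}
We also consider three conditions with an error $\eta$, each required at all $t$.
\begin{itemize}
\item[(R3)] $\big|\sum_oz_{\tau,P,o}(t)-\pi^n_\tau(P)X_\tau(t)\big|\le\eta$ for all $\tau$ and $P$.
\item[(R4)] If $\tau,\sigma$ are rivals, $X_\tau(t)<m_\tau$, and $X_\sigma(t)<m_\sigma$, then
$\big|y_{o,\tau}(t)/m_\tau-y_{o,\sigma}(t)/m_\sigma\big|\le\eta$ for every $o\in\Tie(\tau,\sigma)$.
\item[(R4$'$)] Under the same hypotheses,
$\big|\sum_{o\in\Tie(\tau,\sigma)}\big(y_{o,\tau}(t)/m_\tau-y_{o,\sigma}(t)/m_\sigma\big)\big|\le\eta$.
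\end{itemize}
The record of PTM satisfies (R3) and (R4) with $\eta=0$.

\begin{lemma}\label{lem:limit}
Take a sequence of markets with sizes $n\to\infty$ along which $q_o/n\to c_o<\infty$ and $\pi^n\to\pi$, and let $c_\tau=m_\tau$. Take a record $(y^n,z^n)$ in each market. Suppose that, with errors tending to zero, the records satisfy either (R3) and (R4), or (R3) and (R4$'$). In the second case, suppose also that the priority structure is reversible. Then $z^n(M)$ converges to the common outcome of the runs for $(c,\pi)$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem and Lemma \ref{lem:order}, it suffices to show that $z(M)$ is the outcome of a run whenever $(y,z)$ is a uniform limit of a subsequence of the records. The limit satisfies (R1) and (R2), with $c_o$ in place of $q_o/n$, and the assumed conditions with $\eta=0$. Indeed, a strict inequality $X_v(t)<c_v$ in the limit implies the corresponding inequality for large $n$.

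Let $A(t)=\{v:X_v(t)<c_v\}$. Choose $0=t_0<\dots<t_K=M$ so that $A(t)$ is constant on each $[t_{k-1},t_k)$. Every procedure stops with no agent or no object remaining, so $A(M)$ is not live. Fix $k$, let $A=A(t_{k-1})$, write $\Delta$ for increments over $[t_{k-1},t_k]$, and let $x=\Delta X$. We show that $x$ is a trade at $A$. It vanishes outside $A$, and $\sum_\tau x_\tau=\sum_ox_o$, so $x=0$ if $A$ is not live. Suppose that $A$ is live. Equalities that hold on $[t_{k-1},t_k)$ extend to $t_k$ by continuity.

We have $\Delta z_{\tau,P,o}=0$ if $o\notin A$, and by (R1) also if $o\in A$ is not $P$-best in $A$. By (R3), $\Delta z_{\tau,P,o}=\pi_\tau(P)x_\tau$ for the $P$-best object $o$ in $A$. This is the contribution required in the definition of an outcome, and it gives $x_o=\sum_\tau\Lambda_A(o,\tau)x_\tau$.

Similarly, (R2) implies that $\Delta y_{o,\tau}=0$ unless $\tau\in C_o(A)$. Under (R4), $\Delta y_{o,\tau}/m_\tau$ is the same for all $\tau\in C_o(A)$, so it equals $x_o/m(C_o(A))$. Summing over $o$ gives $x_\tau=\sum_o\Lambda_A(\tau,o)x_o$.

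Now assume (R4$'$) and reversibility. We first note that if $C_o(A)$ and $C_{o'}(A)$ share two distinct types $\tau$ and $\sigma$, they are equal. Indeed, $o,o'\in\Tie(\tau,\sigma)$ gives $\epsilon_\tau(o)=\epsilon_\tau(o')$. A type $\rho\in C_o(A)\setminus C_{o'}(A)$ would give $o\in\Tie(\tau,\rho)$ and $o'\in\Win(\tau,\rho)$, hence opposite signs. The other inclusion is symmetric.

Group the objects into the nonempty sets $O_C=\{o:C_o(A)=C\}$. For distinct $\tau,\sigma\in C$, we have $O_C\subseteq\Tie(\tau,\sigma)$. If $o\in\Tie(\tau,\sigma)$ and $\Delta y_{o,\tau}+\Delta y_{o,\sigma}>0$, then both types belong to $C_o(A)$, so $o\in O_C$. Hence (R4$'$) implies that $\sum_{o\in O_C}\Delta y_{o,\tau}/m_\tau$ is the same for all $\tau\in C$. Therefore
\[
\sum_{o\in O_C}\Delta y_{o,\tau}=\frac{m_\tau}{m(C)}\sum_{o\in O_C}x_o\qquad\text{for all }\tau\in C,
\]
which also holds trivially when $|C|=1$. Summing over the classes $C$ that contain $\tau$ again gives $x_\tau=\sum_o\Lambda_A(\tau,o)x_o$. So the increments form a run with outcome $z(M)$.
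\end{proof}

\begin{lemma}\label{lem:criterion}
Let $\varphi$ be rotating TTC, or TTC with STB, MTB, or the reversal lottery. Suppose that, for some $\eta_n\to0$, its record satisfies (R4) with error $\eta_n$ with a probability tending to one uniformly over markets of size $n$. Then $\varphi$ converges to PTM. If the priority structure is reversible, (R4) can be replaced by (R4$'$).
\end{lemma}

\begin{proof}
We first verify (R3). In each of these mechanisms, every object has a random order of $I_\tau$, and within $I_\tau$ it points only to the first remaining agent in that order. When an agent supplies $o$, everyone ahead of her in this order has already left. So, after any round, the assigned agents of type $\tau$ form a union of initial segments of the $|O|$ orders. There are at most $(N_\tau+1)^{|O|}$ such unions.

The joint distribution of the orders is unchanged if we apply an independent uniform permutation of $I_\tau$ to all of them. Conditional on the original orders, this permutation maps each union to a uniformly random subset of the same size. By \citet{Hoeffding}, if $s$ items are sampled without replacement from a population in which a fraction $\theta$ is marked, the number of marked items in the sample differs from $\theta s$ by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/s)$. Take $\lambda=n^{2/3}$ and apply a union bound over types, preferences, and unions. Then (R3) holds with error $n^{-1/3}$, except with probability at most
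\[
2\,|T|\,|O|!\,(nM+1)^{|O|}\exp(-2n^{1/3}/M).
\]
This bound tends to zero and does not depend on the market.

Suppose that $\varphi$ does not converge to PTM. Then the distance stays bounded away from zero along some sequence of markets with sizes tending to infinity. Lowering a quota that exceeds $|I|$ to $|I|$ changes neither mechanism. So we may pass to a subsequence along which $q/n$ and $\pi^n$ converge. Let $z^*$ be the outcome of the runs in the limit economy.

By Lemma \ref{lem:limit}, $z^n_{\mathrm{PTM}}(M)\to z^*$. Call a realization of $\varphi$ good if it satisfies (R3) and the assumed condition with the errors above. Applying Lemma \ref{lem:limit} to a good realization whose final value is farthest from $z^*$ shows that $z^n_\varphi(M)\to z^*$ uniformly over good realizations. Records are bounded, so $\E z^n_\varphi(M)\to z^*$. Both mechanisms give the same assignment to agents with the same type and preference. Hence the distance between their allocations equals
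\[
\frac1M\sum_{\tau,P,o}\big|\E z^n_{\varphi;\tau,P,o}(M)-z^n_{\mathrm{PTM};\tau,P,o}(M)\big|,
\]
which tends to zero. This is a contradiction.
\end{proof}

\section{Proofs}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:main}}]
(\textbf{If}) We verify (R4$'$) for the reversal lottery. By the Glivenko--Cantelli theorem, there is $\zeta_n\to0$ such that the following event has probability tending to one: for every type $\tau$, every object, and every $j$, the $j$-th lowest score in $I_\tau$ is within $\zeta_n$ of $j/N_\tau$. The event does not depend on preferences or quotas. Assume that it occurs.

Let $\tau$ and $\sigma$ be rivals, and consider the beginning of a round in which both have remaining agents. Let $j_\tau$ and $j_\sigma$ be the numbers of their agents who have supplied objects in $\Tie(\tau,\sigma)$. All these objects have the same sign for $\tau$, so they give the same scores to $I_\tau$. Arrange $I_\tau$ in increasing order of these scores. Objects with this sign take agents from the front, and the other objects take them from the back. The remaining agents thus form a nonempty interval.

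An object with this sign is not in $\Win(\tau,\sigma)$. If it is not in $\Tie(\tau,\sigma)$ either, it ranks $\sigma$ above $\tau$ and has not yet pointed to type $\tau$. So exactly the first $j_\tau$ agents have left from the front, each by supplying an object in $\Tie(\tau,\sigma)$, and the next agent remains. The same holds for $\sigma$.

If $j_\sigma\ge1$, an object in $\Tie(\tau,\sigma)$ pointed to the $j_\sigma$-th agent of $\sigma$ while the $(j_\tau+1)$-th agent of $\tau$ remained. Comparing their scores gives
\[
j_\sigma/N_\sigma\le(j_\tau+1)/N_\tau+2\zeta_n,
\]
which also holds if $j_\sigma=0$. By symmetry, $|j_\tau/N_\tau-j_\sigma/N_\sigma|\le 1/n+2\zeta_n$. A round assigns at most $|O|$ agents, so (R4$'$) holds with error $(|O|+1)/n+2\zeta_n$. Lemma \ref{lem:criterion} completes this part.

\medskip
(\textbf{Only if}) With one object there are no rivals. With two objects, rivals are tied for exactly one of them, so giving the two objects opposite signs shows reversibility. Assume therefore that $|O|\ge3$ and that TTC converges to PTM under some lottery. Along any sequence of markets, the expected number of agents of a given type who receive a given object under TTC then differs by $o(n)$ from the corresponding amount under PTM. In the markets below, unspecified quotas equal one and unspecified parts of preferences are arbitrary.

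All random variables below are bounded by a constant times $n$. Write $U\lesssim U'$ if $(U-U')^+/n\to0$ in probability, and $U\approx U'$ if also $U'\lesssim U$. Since $|w|=2w^+-w$,
\begin{equation}\label{eq:squeeze}
U\lesssim U'\ \text{ and }\ \E U=\E U'+o(n)\quad\Longrightarrow\quad U\approx U'.
\end{equation}

Let $H_o(\tau)$ be the set of types strictly above $\tau$ for $o$, and let $G_o(\tau)$ be the set of types tied with $\tau$ for $o$, including $\tau$. For $s\in(0,1]$, let $S_o(\tau,s)$ be the random set of the first
\[
n\,m(H_o(\tau))+\lceil s\,n\,m(G_o(\tau))\rceil
\]
agents in the drawn order of $o$. Call $F_o(\tau)=S_o(\tau,1/2)\cap I_\tau$ the \textbf{front half} of $\tau$ at $o$.

\medskip
\textbf{Claim 1.} For all $o$, $\tau$, and $s\in(0,1]$, $|S_o(\tau,s)\cap I_\tau|\approx sN_\tau$.

The case $s=1$ is trivial, so let $s<1$. Choose two other objects $b$ and $c$. Let everyone rank $o$ first, let type $\tau$ rank $b$ second, and let all other agents rank $c$ second. Set $q_o=|S_o(\tau,s)|$, $q_b=\lceil(1-s)N_\tau\rceil$, and $q_c=|I|$.

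In PTM, only $o$ is traded until it is exhausted, and each agent of type $\tau$ receives at least $s$ of it. After that, only type $\tau$ demands $b$, and $q_b$ covers its residual demand. So type $\tau$ receives $N_\tau$ units of $o$ and $b$ together. By \eqref{eq:squeeze}, the number of agents of type $\tau$ who receive $o$ or $b$ in TTC is $\approx N_\tau$. TTC assigns $o$ to $S_o(\tau,s)$, so this number is at most $|S_o(\tau,s)\cap I_\tau|+q_b$. Thus $sN_\tau\lesssim|S_o(\tau,s)\cap I_\tau|$.

The same bound holds for every $\rho\in G_o(\tau)$, and $S_o(\rho,s)=S_o(\tau,s)$. The numbers $|S_o(\tau,s)\cap I_\rho|$ for $\rho\in G_o(\tau)$ add up to $\lceil s\sum_{\rho\in G_o(\tau)}N_\rho\rceil$. So every one of these bounds holds with $\approx$, which proves the claim.

\medskip
The next two claims use the same family of markets. Fix $\tau$, distinct objects $a$ and $b$, and $t\in(0,1/2]$. Everyone ranks $a$ first and $b$ second. Let $S=S_a(\tau,1/2)$ and $q_a=|S|$. Let $r_\rho$ be $0$, $1/2$, or $1$ according as $\rho$ is above, tied with, or below $\tau$ for $a$. By Claim 1, $|I_\rho\setminus S|\approx r_\rho N_\rho$. In PTM, the residual demand of type $\rho$ when $a$ is exhausted is $r_\rho N_\rho+O(1)$. Let
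\[
D=\{\rho\in G_b(\tau):r_\rho>0\},\qquad
q_b=\Big\lceil\sum_{\rho\in H_b(\tau)}r_\rho N_\rho+t\sum_{\rho\in D}N_\rho\Big\rceil.
\]
Note that $\tau\in D$. Since $t\le1/2$, PTM gives each type $\rho\in D$ an amount $tN_\rho+O(1)$ of $b$.

TTC assigns $a$ to $S$. It assigns $b$ to the set $B$ of the first $q_b$ agents of $I\setminus S$ in the order of $b$, or to all of them if there are fewer. Hence
\begin{equation}\label{eq:mean}
\E|B\cap I_\rho|=tN_\rho+o(n)\qquad\text{for all }\rho\in D.
\end{equation}
Let $L(u)=S_b(\tau,u)\setminus S$ and $K_\rho(u)=|L(u)\cap I_\rho|$. Then
\begin{equation}\label{eq:count}
|L(u)|-q_b\approx\sum_{\rho\in D}\big(K_\rho(u)-tN_\rho\big).
\end{equation}
Both $B$ and $L(u)$ are initial segments of the order of $b$ on $I\setminus S$. So
\begin{equation}\label{eq:nested}
K_\rho(u)-(|L(u)|-q_b)^+\ \le\ |B\cap I_\rho|\ \le\ K_\rho(u)+(q_b-|L(u)|)^+.
\end{equation}

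\medskip
\textbf{Claim 2.} If $a\in\Win(\tau,\sigma)$ and $b\in\Tie(\tau,\sigma)$, then $|F_a(\tau)\cap F_b(\tau)|\approx0$.

Take $t=1/2$ and let $Z=|F_a(\tau)\cap F_b(\tau)|$. Here $\sigma\in D$ and $S\cap I_\sigma=\emptyset$. For $u\in[1/2,1]$, Claim 1 gives
\[
K_\rho(u)\lesssim uN_\rho\ \ (\rho\in D),\qquad K_\sigma(u)\approx uN_\sigma,\qquad K_\tau(u)\lesssim uN_\tau-Z.
\]
By \eqref{eq:count}, $|L(1/2)|\lesssim q_b$. So \eqref{eq:nested} gives $N_\sigma/2\lesssim|B\cap I_\sigma|$, and then \eqref{eq:squeeze} and \eqref{eq:mean} give $|B\cap I_\sigma|\approx N_\sigma/2$.

Fix $\delta\in(0,1/2)$. With probability tending to one, $K_\sigma(1/2+\delta)>|B\cap I_\sigma|$, and hence $|L(1/2+\delta)|>q_b$ by \eqref{eq:nested}. Now \eqref{eq:count} yields $0\lesssim\delta nM-Z$. As $\delta$ is arbitrary, $Z\approx0$.

\medskip
\textbf{Claim 3.} If $a,b\in\Tie(\tau,\sigma)$ are distinct and $|F_b(\sigma)\setminus F_a(\sigma)|\approx0$, then $|F_b(\tau)\setminus F_a(\tau)|\approx0$.

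Fix $t\in(0,1/2]$. Here $\sigma\in D$, the hypothesis is $K_\sigma(1/2)\approx0$, and the conclusion is $K_\tau(1/2)\approx0$. The two front halves of $\sigma$ both have size $\approx N_\sigma/2$, so their symmetric difference has size $\approx0$. Claim 1 therefore gives
\[
K_\sigma(1/2+t)\approx tN_\sigma,\qquad tN_\rho\lesssim K_\rho(1/2+t)\ \ (\rho\in D).
\]
By \eqref{eq:count}, $q_b\lesssim|L(1/2+t)|$. So \eqref{eq:nested} gives $|B\cap I_\sigma|\lesssim tN_\sigma$, and then \eqref{eq:squeeze} and \eqref{eq:mean} give $|B\cap I_\sigma|\approx tN_\sigma$.

With probability tending to one, $|B\cap I_\sigma|>K_\sigma(1/2)$, and hence $|L(1/2)|<q_b$ by \eqref{eq:nested}. Now \eqref{eq:count} yields $K_\tau(1/2)\lesssim tnM$. The distribution of $K_\tau(1/2)$ does not depend on $t$, because the lottery does not depend on the quotas. As $t$ is arbitrary, $K_\tau(1/2)\approx0$.

\medskip
We now construct the signs. Say that two subsets of a type \textit{almost agree} if their symmetric difference has size $\approx0$. Let $\tau$ and $\sigma$ be rivals. By Claims 1 and 2,
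\begin{itemize}
\item[(i)] $F_a(\tau)$ almost agrees with $I_\tau\setminus F_b(\tau)$ for all $a\in\Win(\tau,\sigma)$ and $b\in\Tie(\tau,\sigma)$.
\end{itemize}
Moreover,
\begin{itemize}
\item[(ii)] $F_a(\tau)$ almost agrees with $F_b(\tau)$ for all $a,b\in\Tie(\tau,\sigma)$.
\end{itemize}
To see (ii), choose an object $c$ for which $\tau$ and $\sigma$ are not tied. If $\tau\succ_c\sigma$, both sets almost agree with $I_\tau\setminus F_c(\tau)$ by (i). If $\sigma\succ_c\tau$, the same argument shows that $F_a(\sigma)$ and $F_b(\sigma)$ almost agree, and Claims 1 and 3 give (ii).

Fix $\tau$. There are finitely many statements (i) and (ii). So, for large $n$, some realization has an agent $i\in I_\tau$ who lies in none of the corresponding symmetric differences. Set $\epsilon_\tau(o)=+$ if $i\in F_o(\tau)$ in this realization, and $\epsilon_\tau(o)=-$ otherwise. These signs satisfy the definition of reversibility.
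\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Corollary \ref{cor:standard}}]
If there are no rivals, (R4) is vacuous and Lemma \ref{lem:criterion} applies. Otherwise, we can label two rivals $\tau$ and $\sigma$ so that there are objects $a\in\Win(\tau,\sigma)$ and $b\in\Tie(\tau,\sigma)$. For STB and MTB, Claim 1 holds by the law of large numbers for any number of objects. Given Claim 1, the proof of Claim 2 uses only two objects. So convergence to PTM would imply $|F_a(\tau)\cap F_b(\tau)|\approx0$. But this number is $\approx N_\tau/2$ under STB and $\approx N_\tau/4$ under MTB.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Corollary \ref{cor:bottom}}]
Suppose that ties are at the bottom. Let $\epsilon_\tau(o)=+$ exactly when $\tau$ is in the lowest class of $o$. Then $\epsilon_\tau$ is $+$ on every $\Tie(\tau,\sigma)$ and $-$ on every $\Win(\tau,\sigma)$, so the structure is reversible.

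Conversely, suppose that all types are tied for $c$, and that $\tau\sim_o\rho\succ_o\sigma$ for some $o$ and some $\rho\ne\tau$. Since $o,c\in\Tie(\tau,\rho)$, reversibility requires $\epsilon_\tau(o)=\epsilon_\tau(c)$. Since $o\in\Win(\tau,\sigma)$ and $c\in\Tie(\tau,\sigma)$, it also requires the opposite. So the structure is not reversible. Both statements now follow from Proposition \ref{prop:main}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:rotating}}]
(\textbf{Convergence}) Let $\tau\sim_o\sigma$. At the beginning and the end of any round that starts with some agent of type $\tau$ remaining,
\begin{equation}\label{eq:rotation}
\frac{Y_{o,\sigma}-1}{m_\sigma}\le\frac{Y_{o,\tau}}{m_\tau}.
\end{equation}
This is clear if $Y_{o,\sigma}=0$. Otherwise, in the last round in which $Y_{o,\sigma}$ increased, $o$ selected $\sigma$ when it could have selected $\tau$, and $Y_{o,\tau}$ has not decreased since. Because $y_{o,\tau}=Y_{o,\tau}/n$, using \eqref{eq:rotation} in both directions gives (R4) with error $1/n$. Lemma \ref{lem:criterion} applies.

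For the other statements, fix the queues. An object that points to agent $i$ keeps pointing to her until she leaves. Indeed, until then it is in no cycle, so its quota and counters do not change. The set of types it considers can only shrink and still contains the type of $i$, and $i$ stays first in her queue.

(\textbf{Strategy-proofness}) The argument is now the usual one for TTC \citep{AS03}. Suppose that $i$ receives $o'$ in round $d'$ by misreporting, and leaves in round $d\le\infty$ when truthful. The two procedures have the same remaining agents, quotas, and counters at the beginning of round $\min\{d,d'\}$. If $d\le d'$, then $o'$ is available in round $d$, when the truthful $i$ receives her best available object. If $d'<d$, there is a path from $o'$ to $i$ in round $d'$ of the truthful procedure. No node on the path can enter a cycle without $i$, so the path persists as long as $i$ remains. Hence $o'$ stays available, and $i$ receives $o'$ or a better object.

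(\textbf{Refinement and efficiency}) Within each priority class of $o$, list first the agents to whom $o$ pointed, in that order, and then the others. Whenever $o$ points to an agent, all agents before her in the resulting strict order have left. So TTC under these orders reproduces every round. Its outcome is Pareto efficient, since it is the outcome of the serial dictatorship in which agents choose in order of departure, with unassigned agents last.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:share}}]
(\textbf{PTM}) Consider the first step after which $i$ is satisfied or all objects in $S$ are exhausted. Up to this step she receives only objects in $S$. If she is satisfied, $p_i(S)=1$. Otherwise, let $w_{j,o}$ be the amount of $o$ supplied so far by agent $j$, and fix $o\in S$. Since $i$ has been present throughout, agents below her for $o$ have supplied none of it, and agents tied with her have each supplied at most $w_{i,o}$. Agents above her have each supplied at most one unit. So $q_o\le h_{i,o}+\ell_{i,o}w_{i,o}$, and $w_{i,o}\ge f_{i,o}$. She has received as much as she has supplied, so $p_i(S)\ge\sum_{o\in S}f_{i,o}$.

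(\textbf{Rotating TTC}) Let $i$ have type $\tau$ and position $r$ in her queue. If she receives no object in $S$, there is a round after which all of $S$ is exhausted and she remains. At that time $\sum_{o\in S}Y_{o,\tau}\le r-1$. For $o\in S$, let $G$ be the set of types tied with $\tau$ for $o$, including $\tau$. By \eqref{eq:rotation},
\[
q_o\le h_{i,o}+\sum_{\sigma\in G}Y_{o,\sigma}\le h_{i,o}+\frac{m(G)}{m_\tau}Y_{o,\tau}+|G|.
\]
Since $\ell_{i,o}=n\,m(G)$ and $|G|\le m(G)$, we obtain $Y_{o,\tau}/N_\tau\ge f_{i,o}-1/n$. So $i$ receives an object in $S$ whenever $(r-1)/N_\tau<f_i(S)-|O|/n$. As $r$ is uniform on $\{1,\dots,N_\tau\}$, this event has probability at least $f_i(S)-|O|/n$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:gap}}]
(1) Suppose that $i$ is among the first $q_o$ agents in the drawn order of $o$. While she remains, each cleared cycle through $o$ removes an agent ahead of her, and there are fewer than $q_o$ such agents. So $o$ is not exhausted while she remains, and she receives $o$ or a better object. Under MTB this event has probability $f_{i,o}$, independently across objects. Therefore
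\[
p_i(S)\ge1-\prod_{o\in S}(1-f_{i,o})\ge1-e^{-f_i(S)}\ge(1-1/e)f_i(S),
\]
where the last inequality follows from concavity on $[0,1]$.

(2) For an integer $k\ge2$, let the types be the points of the grid $\{1,\dots,k^2\}^{k^3}$, with $m_\tau=1$. The objects are the axis-parallel lines. Each line has two priority classes, with its own $k^2$ points in the upper class. Each point lies on $k^3$ lines, any two of which meet only at that point. With quotas $kn$, an agent has a fair share $1/k$ of each line through her point.

Call an agent \textit{lucky} at a line if she is among the first $(k+1)n$ agents in its drawn order. Since $k+1\le k^2$, lucky agents belong to points of the line, and they form a fraction $\gamma=(k+1)/k^2$ of its upper class.

Fix a point $\tau$ and distinct lines $o_1,\dots,o_k$ through it. Let all agents have the same preference, which ranks these lines first in this order, and let $S=\{o_1,\dots,o_k\}$. Then $f_i(S)=1$ for $i\in I_\tau$. TTC assigns each $o_j$ in turn to the first $kn$ remaining agents in its order. We claim that these agents are lucky at $o_j$. By induction, the earlier lines were assigned to agents at their own points. So the only agents in the upper class of $o_j$ who have left are of type $\tau$, and there are at most $n$ of them. At least $kn$ lucky agents remain, which proves the claim. Thus an agent receives an object in $S$ only if she is lucky at some line in $S$.

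Now draw the lottery, a uniformly random agent, and $k$ uniformly random coordinate directions, all independently. For a given realization of the lottery, let $g_i$ be the fraction of the lines through the point of $i$ at which she is lucky. The average of $g_i$ over agents is $\gamma$. By convexity, the chosen agent is unlucky at all $k$ chosen lines through her point with probability at least $(1-\gamma)^k$. Two chosen directions coincide with probability at most $k^2/k^3=1/k$. Hence there are a point $\tau$ and $k$ distinct lines through it such that, for the corresponding preference,
\[
\frac1{N_\tau}\sum_{i\in I_\tau}p_i(S)\le1-(1-\gamma)^k+\frac1k.
\]
The right-hand side does not depend on $n$ or on the lottery, and it tends to $1-1/e$ as $k\to\infty$.

Under STB, as $n\to\infty$, the largest number of a lucky agent at each line converges in probability to $\gamma$. An agent uses the same number at every line, so she is lucky at some line in $S$ with probability $\gamma+o(1)$. It remains to choose $k$ so large that the displayed bound is at most $1-1/e+\delta$ and $\gamma<\delta$.
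\end{proof}

\end{document}
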